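# The Cost of One-Sided Error in Low-Rank PSD Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give lower bounds, and matching algorithms, for low-rank positive semidefinite (PSD) approximations that must not overshoot their input. Let $A\in\mathbb R^{n\times n}$ be symmetric, with positive part $A_+$, and let $\tau$ be its Frobenius distance to the PSD matrices of rank at most $k$. Clarkson and Woodruff find such a matrix $Y$ with $\|A-Y\|_F^2\le(1+\varepsilon)\tau^2$, either in one pass or from $O(k/\varepsilon)$ columns. The optimal $Y$ also satisfies $Y\preceq A_+$, and we determine the cost of requiring $Y\preceq A_++\eta\tau I$.

Suppose $\varepsilon$ is below an absolute constant, $n\ge k/\varepsilon^3$, and $0\le\eta\le\sqrt{\varepsilon/k}$. Then one pass over a turnstile stream of polynomially bounded integers takes $\Theta(nm\log n)$ bits, and column selection takes $\Theta(m)$ columns, where $m=\min\{\sqrt{k/\varepsilon}/\eta,\ n\}$. For PSD inputs the same holds with $m=\min\{\sqrt{k/\varepsilon}/\eta,\ \sqrt{nk/\varepsilon}\}$. Thus for fixed $k$ and $\varepsilon$, forbidding overshoot raises the space from $n\log n$ to $n^{3/2}\log n$ for PSD inputs, and to $n^2\log n$ for symmetric ones. We also show that the sharper quality bound stated by Clarkson and Woodruff for decaying spectra needs $\Omega(n^2\log n)$ bits in one pass, when $k/n$ is below a constant.

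## 1 Introduction

A low-rank approximation $Y$ to a covariance or kernel matrix $A$ is often used together with its residual $A-Y$. In Gaussian process regression the residual supplies variances, and in partial Cholesky factorization it is the matrix that remains to be factored. Methods for monotone matrix functions also rely on the inequality $Y\preceq A$ [14]. In these uses, both $Y$ and the residual should be PSD. For indefinite $A$, the corresponding property of the best PSD approximation is $Y\preceq A_+$.

Without this requirement, the costs are well understood. A rank-$k$ approximation with Frobenius error factor $1+\varepsilon$ can be found in one pass with $O(nk/\varepsilon)+\mathrm{poly}(k/\varepsilon)$ words [3], and the first term is necessary [4]. Clarkson and Woodruff [5] showed that oblivious sketches, or $O(k/\varepsilon)$ columns, also yield PSD outputs, even for indefinite inputs. Their guarantees say nothing about the sign of the residual.

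The Nyström approximation $AR(R^\top AR)^\dagger R^\top A$ of a PSD matrix does have a PSD residual [9], and it achieves relative error in the trace norm in one pass [16]. It is raised in [5] as a candidate for the Frobenius norm, with the remark that the existing analysis does not appear to cover it. When $R$ selects columns, $\Omega(\sqrt n)$ of them can be needed [19]. Sharp bounds for related formulas under random embeddings appear in [8]. Such lower bounds concern particular formulas, and leave open whether some other small sketch gives both a PSD residual and relative Frobenius error.

The closest result we know for general streaming algorithms concerns vectors. Indyk, Narayanan and Woodruff [10] show that frequency estimation with $\ell_2$ error needs $\Omega(\sqrt n)$ bits if it may never underestimate. That bound depends on one-sidedness holding with probability one. We will see that for matrices, constant probability is already expensive.

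### 1.1 Our results

Let $A_{k,+}$ be the best PSD approximation to $A$ of rank at most $k$, and let $\tau\equiv\|A-A_{k,+}\|_F$. Call a PSD matrix $Y$ of rank at most $k$ an *$(\varepsilon,\eta)$-approximation* if
$$\|A-Y\|_F^2\le(1+\varepsilon)\tau^2\qquad\text{and}\qquad Y\preceq A_++\eta\tau I.$$
With $1/0=\infty$, put
$$m_{\rm sym}\equiv\min\{\sqrt{k/\varepsilon}/\eta,\ n\},\qquad m_{\rm psd}\equiv\min\{\sqrt{k/\varepsilon}/\eta,\ \sqrt{nk/\varepsilon}\}.$$
Below, $m$ means $m_{\rm sym}$ for symmetric inputs and $m_{\rm psd}$ for PSD inputs. Streams are turnstile, with polynomially bounded integer entries, and algorithms succeed with probability $2/3$ (see §2).

**Theorem 1** *[From Theorems 11, 12 and 21] Let $\varepsilon$ be below an absolute constant, $k/\varepsilon\le n$, and $0\le\eta\le\sqrt{\varepsilon/k}$. Finding an $(\varepsilon,\eta)$-approximation in one pass requires $\Omega(nm\log n)$ bits, and $O((nm+k^2/\varepsilon^4)\log n)$ bits suffice.*

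We note that:

- the bounds match, including the logarithm, whenever $n\ge k/\varepsilon^3$;
- the lower bound holds for all randomized algorithms, whether or not they are linear sketches;
- overshoot $\eta=\sqrt{\varepsilon/k}$ is attainable at the usual cost $m=k/\varepsilon$, and below this the cost grows as $1/\eta$;
- a promise that the input is PSD helps only when $\eta\ll1/\sqrt n$.

The lower bounds persist when all the requirements are loosened.

**Theorem 2** *[From Theorems 11 and 12] Fix $\kappa\ge1$ and $\alpha\ge2$, and let $k/n$ be below a constant depending on them. Consider finding, in one pass, a matrix $Y$ of any rank with $0\preceq Y\preceq\kappa A_+$ and $\|A-Y\|_F^2\le\alpha\tau^2$. This requires $\Omega(n^{3/2}k^{1/2}\log n)$ bits for PSD inputs, and $\Omega(n^2\log n)$ bits for symmetric inputs.*

In particular, the Nyström formula needs $\Omega(\sqrt{nk})$ sketch columns for a constant error factor, for every oblivious distribution of $R$ with polynomially bounded integer entries.

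The same $m$ governs the column-selected approximations of [5].

**Theorem 3** *[Quoting Theorem 22] Let $\varepsilon\le1$, $k/\varepsilon\le n$, and $0\le\eta\le\sqrt{\varepsilon/k}$. For an $(\varepsilon,\eta)$-approximation $CUC^\top$, with $C$ made of columns of $A$, the worst-case number of columns needed is $\Theta(m)$.*

Finally, we consider the bound for rapidly decaying spectra in [5, §7]. Here $A_t$ is the best rank-$t$ approximation to $A$.

**Theorem 4** *[Quoting Theorem 13] Let $t\ge k$, with $k/n$ below an absolute constant. For PSD $A$, finding in one pass a matrix $Y$ of rank at most $k$ with*
$$\|A-Y\|_F^2\le\tau^2+\|A_{t+k}-A_t\|_F^2\tag{1}$$
*requires $\Omega(n^2\log n)$ bits.*

Theorem 25 of [5] states (1) for an algorithm that reads $A$ only through oblivious sketches of size $n\,\mathrm{poly}(k/\varepsilon)$. The proof of its Lemma 24 gives the bound up to a factor $1+\varepsilon/2$, which the statement omits. Theorem 4 shows that a one-pass algorithm with this much space cannot drop that factor. It is similar in spirit to the quadratic lower bounds for sketching the spectral norm [12].

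### 1.2 Techniques, and Outline

Our hard input, in §3, is a sum of independent rank-one matrices of $p$ types, of which $k$ types occur $\lambda$ extra times. The stream hides this sum behind a uniform mask. The information that the memory holds about one more summand then decreases as summands are added. This is a conditional form of the Kaimanovich–Vershik inequality [11], and it shows that the extra summands receive only their proportional share of the memory. Comparing a planted signal with the noise it hides in follows [2, 15], and gaining a logarithm from geometric scales follows [4].

In §4 we show that an output that does not overshoot must reveal the extra summands. The reason is that it must be small on directions where $A_+$ is small.

The algorithms use the good projections of [5]. In §5 we approximate $A_+$ to spectral error $\beta$. The map $A\mapsto A_+$ can amplify spectral error by a logarithmic factor [7], and we avoid this loss by making the error random. In §6 we shrink the eigenvalues by $\theta$, an operation also used in Frequent Directions [13], and show that this cuts the overshoot to $2\beta^2/\theta$. Column selection is treated in §7.

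## 2 Notation and Preliminaries

For symmetric $A$, write $A=A_+-A_-$ for its positive and negative parts, and $|A|=A_++A_-$. Note that $\|A-A_k\|_F\le\tau$. Projections are orthogonal, $\bar P\equiv I-P$, and $X^\dagger$ is the pseudo-inverse. We write $\langle X,X'\rangle=\operatorname{tr}X^\top X'$, and use $\mathsf H$ and $\mathsf I$ for entropy and mutual information in bits. For PSD $Y$, factoring through $Y^{1/2}$ gives
$$\|MYN\|_F^2\le\|MYM^\top\|_2\operatorname{tr}N^\top YN.\tag{2}$$

A stream update adds an integer to one entry of $A$ and to its mirror image. All intermediate entries have magnitude at most $n^8$; any larger fixed exponent gives the same results. An $s$-bit algorithm has at most $2^s$ states between updates, and may compute its output from its final state in exact arithmetic. Random bits are free in our lower bounds and are charged for in our upper bounds.

The lower bounds apply to the following relaxation. Here $\kappa\ge1$ is fixed, and constants in §4 may depend on it.

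**Definition 5** *For $\varepsilon>0$, a weak $(\varepsilon,\eta)$-approximation is a PSD matrix $Y$ with $\|A-Y\|_F^2\le(1+\varepsilon)\tau^2$ and $Y\preceq\kappa A_++\eta\tau I$. It is required to have rank at most $k$ only if $\varepsilon<1$.*

A *sign matrix* has independent uniform $\pm1$ entries. The next three facts follow from Theorems 4.4.5, 9.2.4 and 6.2.1 (Hanson–Wright) of [17], respectively. The second also uses Markov's inequality and the AM–GM inequality.

**Fact 6** *There is an absolute constant $C_0\ge1$ such that for an $n\times r$ sign matrix $R$ and any fixed $M$ of compatible size:*

*(a) if $r\le n$, then $\mathbb E\|R\|_2^2\le C_0n$;*

*(b) with probability $0.999$, $\ \|M(RR^\top/r-I)M^\top\|_2\le\|M\|_2^2/4+C_0\|M\|_F^2/r$;*

*(c) with probability $1-e^{-20r}$, $\ |\langle M,RR^\top/r-I\rangle|\le C_0\|M\|_F$.*

**Lemma 7** *Let $A=S+E$ be symmetric, with $S$ PSD of rank at most $k$ and $\|E\|_2\le K$.*

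*(a) If $\operatorname{rk}Y\le k$ and $\|A-Y\|_F^2\le\tau^2+\xi$, then $\|S-Y\|_F^2\le2\xi+8kK^2$.*

*(b) If $\|E\|_F^2\le K^2d$ and $k\le\varepsilon d$, then every weak $(\varepsilon,\eta)$-approximation has $\|S-Y\|_F^2\le10K^2\varepsilon d$.*

**Proof:** Let $x=\|S-Y\|_F$, and note that $\tau\le\|E\|_F$. In (a), $S-Y$ has rank at most $2k$. Expanding $\|E+(S-Y)\|_F^2$ therefore gives
$$x^2\le\xi+2\sqrt{2k}\,Kx\le\xi+x^2/2+4kK^2.$$
Part (b) follows from (a) when $\varepsilon<1$. Otherwise the triangle inequality gives $x^2\le(1+\sqrt{1+\varepsilon})^2K^2d\le6K^2\varepsilon d$. ■

## 3 A Hard Distribution of Streams

We first give the information inequality, then the input matrices, and then the streams.

**Lemma 8** *Let $U$ be uniform on a finite abelian group, let $\rho$ be independent of $U$, and let $M$ be a finite-valued function of $(U,\rho)$. For $Z$ independent of $(U,\rho)$, put $h(Z)\equiv\mathsf H(M\mid U-Z,\rho)$. If $X$, $Z$, $Z'$ and $(U,\rho)$ are independent, then*
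$$h(Z+X)-h(Z)=\mathsf I(X;\,M,\,U-Z-X,\,\rho),$$
*and this quantity does not increase when $Z$ is replaced by $Z+Z'$.*

**Proof:** Let $V=U-Z-X$. Since $U$ is uniform, $X$ is independent of $(V,\rho)$. The right side is therefore $\mathsf H(M\mid V,\rho)-\mathsf H(M\mid V,X,\rho)$. The first term is $h(Z+X)$, and the second is $\mathsf H(M\mid U-Z,X,\rho)=h(Z)$. By data processing,
$$\mathsf I(X;M,V-Z',\rho)\le\mathsf I(X;M,V,Z',\rho)=\mathsf I(X;M,V,\rho).\qquad■$$

Let $n$ be large, let $L=\lfloor\log_2n\rfloor$, and let $q\in[n/4,n/2]$ be a perfect square. Let $D$ project onto the last $q$ coordinates. The construction has positive integer parameters $p$ and $\lambda$, with $k\lambda\le p\le q$.

An *atom of type* $j\in[p]$ is a random matrix $(e_j+x)(e_j+x)^\top$. Here $x$ has independent uniform $\pm q^{-1/2}$ entries in the last $q$ coordinates, and zeros elsewhere. Note that $q$ times an atom is an integer matrix.

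Fix a level $\ell\in[L]$ and a set $J\subseteq[p]$ of size $k$. Take *background* atoms $G_{i,j}$ for $i\in[L]$, $j\in[p]$, and *planted* atoms $G'_{j,t}$ for $j\in J$, $t\in[\lambda]$. They are all independent, and the index $j$ gives the type. Define the PSD matrix
$$A\equiv\sum_{i\le\ell}\sum_{j\in[p]}2^{i-\ell}G_{i,j}+\sum_{j\in J}\sum_{t\in[\lambda]}G'_{j,t}.$$
For $j\in J$, let $w_j$ be the sum of the vectors $x$ of the planted atoms of type $j$, and let $u_j=e_j-w_j$. Let $F,W\in\mathbb R^{n\times k}$ have columns $e_j$ and $w_j$ for $j\in J$. Then $F^\top F=I$ and $F^\top W=0$. Put
$$S\equiv\lambda(F+W/\lambda)(F+W/\lambda)^\top,\qquad E\equiv A-S,$$
so that $SF=\lambda F+W$.

**Lemma 9** *There is an absolute integer constant $K\ge1$ such that, with probability $0.8$:*

*(i) $0\preceq E\preceq KI$, $\ \|E\|_F^2\le K^2p$, $\ \|DAD\|_2\le K$, and $\|W\|_2^2\le K\lambda$;*

*(ii) $k\lambda/2\le\|W\|_F^2\le2k\lambda$;*

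*(iii) $\sum_{j\in J}u_j^\top Au_j\le20k(2+3p\lambda/q)$.*

**Proof:** Let the columns of $X_i$ be the vectors $x$ of the background atoms at level $i$, and let the columns of $X$ be those of the planted atoms. The planted atoms sum to $S+XX^\top-WW^\top/\lambda$, and $WW^\top/\lambda\preceq XX^\top$ by Cauchy–Schwarz. Each $\sum_jG_{i,j}$ has norm $1+\|X_i\|_2^2$. Hence $E$ is a sum of PSD matrices of rank at most $p$, whose spectral norms total at most
$$b\equiv\|X\|_2^2+\sum_{i\le\ell}2^{i-\ell}(1+\|X_i\|_2^2).$$
So $\|E\|_2\le b$ and $\|E\|_F\le b\sqrt p$. Also $\|DAD\|_2\le b$ and $\|W\|_2^2\le b\lambda$. By Fact 6(a), $\mathbb Eb=O(1)$, so (i) holds with probability $0.95$ for a suitable $K$.

The variable $\|W\|_F^2$ has mean $k\lambda$ and variance at most $2k\lambda^2/q$. So (ii) fails with probability at most $8/q$.

For (iii), fix $j\in J$. A planted atom of type $j$ has $u_j^\top(e_j+x)=-\langle w_j-x,x\rangle$, with second moment $(\lambda-1)/q$. For any other atom, of type $j'$, the second moment of $u_j^\top(e_{j'}+x)$ is $\mathbf 1[j'=j]+\lambda/q$. The atoms in $A$ have total weight at most $3p$, and the background atoms of type $j$ have weight at most $2$. So $\mathbb E\,u_j^\top Au_j\le2+3p\lambda/q$, and Markov's inequality gives (iii) with probability $0.95$. ■

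We now turn $A$ into a stream. The integer matrix $2^\ell qA$ has entries of magnitude at most $n^3$. Let $U$ be a uniformly random symmetric matrix with entries in $\{0,\dots,n^6-1\}$, and let $V=(U-2^\ell qA)\bmod n^6$. Let $B$ be an integer diagonal matrix, determined by $J$, with entries of magnitude at most $n^2$.

The stream adds $U$, subtracts $V$, and adds $2^\ell qB$. Except with probability $2/n$ no entry wraps around, and the final matrix is $2^\ell q(A+B)$. When $B=0$, we can also keep every intermediate matrix PSD, by adding $n^7I$ first and removing it last.

All our guarantees are invariant under scaling, so let $Y$ be the algorithm's output divided by $2^\ell q$. Put $y_j=DYe_j$ and $z_j=y_j/\|y_j\|$, with $z_j=0$ if $y_j=0$. Call an outcome *good* if nothing wraps around, the conclusions of Lemma 9 hold, and the algorithm succeeds. For an algorithm that handles the inputs $A+B$, good outcomes have probability at least $1/3$.

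**Lemma 10** *For every $s$-bit algorithm there are $\ell$ and $J$ with the following property. If $\gamma>0$ is a constant and every good outcome has*
$$\sum_{j\in J}\langle z_j,w_j\rangle^2\ge\gamma k\lambda,\tag{3}$$
*then $s=\Omega((np/\lambda)\log n)$. A good outcome satisfies (3) with $\gamma=1/4$ whenever $\|DYF-W\|_F^2\le k\lambda/4$.*

**Proof:** Let $\rho$ be the algorithm's random bits, and let $M$ be its state after $U$ has been added. We use Lemma 8 in the group of symmetric matrices modulo $n^6$.

Add the matrices $2^iqG_{i,j}$ in lexicographic order of $(i,j)$, and let $\Delta_{i,j}\ge0$ be the resulting increments of $h$. They total at most $s$. We can therefore choose $\ell$ and $J$ with $\sum_{j\in J}\Delta_{\ell,j}\le ks/(pL)$.

Now start from the background through level $\ell$, and add the matrices $2^\ell qG'_{j,t}$ one at a time. Each has the same law as $2^\ell qG_{\ell,j}$. It is added to a sum that consists of all the predecessors of $(\ell,j)$ and further independent terms. By Lemma 8, it raises $h$ by at most $\Delta_{\ell,j}$.

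The vectors $z_j$ are functions of $(M,V,\rho)$, which depends on the planted atoms only through their sum. The identity in Lemma 8 then gives
$$\mathsf I\big(W;(z_j)_{j\in J}\big)\le\lambda ks/(pL).$$

For fixed $z$ with $\|z\|\le1$, the variable $\sqrt q\langle z,w_j\rangle$ is a Rademacher sum of variance at most $\lambda$. Hence $\mathbb E\exp(q\langle z,w_j\rangle^2/4\lambda)\le\sqrt2$. The Donsker–Varadhan inequality states that $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$. Apply it with $\mu$ the joint law of $W$ and $(z_j)$, and $\nu$ the product of the marginals. Since the $w_j$ are independent,
$$\frac q{4\lambda}\,\mathbb E\sum_{j\in J}\langle z_j,w_j\rangle^2\le\frac{\lambda ks}{pL}+k.$$
By (3) the left side is at least $\gamma qk/12$, so $s\ge(\gamma q/12-1)pL/\lambda$.

The last claim follows from (ii) and $\langle z_j,w_j\rangle^2\ge\|w_j\|^2-\|w_j-y_j\|^2$. ■

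## 4 Space Lower Bounds

In this section $d\equiv\min\{n,\eta^{-2}\}$, and $c>0$ is a sufficiently small constant. The first two theorems assume
$$k\le\varepsilon d\qquad\text{and}\qquad\varepsilon k\le cd.\tag{4}$$
These conditions force $d$ to be large. They hold in Theorem 1 when $\varepsilon\le\sqrt c$, and in Theorem 2 with $\eta=0$ and $\varepsilon=\alpha-1$.

**Theorem 11** *Under (4), finding a weak $(\varepsilon,\eta)$-approximation to a PSD matrix in one pass requires $\Omega(nm_{\rm psd}\log n)$ bits.*

**Proof:** Take $B=0$, $p=\lfloor c_1d\rfloor$, and $\lambda=\lceil C_1\sqrt{\varepsilon d/k}\rceil\ge C_1$. Here $c_1$ is a small constant and $C_1$ is a large one, both chosen before $c$. By (4), $k\lambda\le2C_1\sqrt c\,d\le p$. Consider a good outcome.

By Lemma 7(b), $\|S-Y\|_F^2\le10K^2\varepsilon d\le k\lambda^2/16$. Since $S_{jj}=\lambda$ for $j\in J$, at most $k/4$ of these indices have $Y_{jj}<\lambda/2$.

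Next, $\eta\tau\le\eta K\sqrt p\le K\sqrt{c_1}$, and $\sum_j\|u_j\|^2\le3k\lambda$. From $Y\preceq\kappa A+\eta\tau I$ and (iii),
$$\sum_{j\in J}u_j^\top Yu_j\le20\kappa k(2+12c_1\lambda)+3K\sqrt{c_1}\,k\lambda\le k\lambda/32.$$
So at most $k/4$ indices have $u_j^\top Yu_j>\lambda/8$.

For each of the remaining indices, of which there are at least $k/2$, Cauchy–Schwarz gives
$$|Y_{jj}-\langle y_j,w_j\rangle|=|e_j^\top Yu_j|\le\sqrt{Y_{jj}\lambda/8}\le Y_{jj}/2.$$
By (2), $\|y_j\|^2\le\|DYD\|_2Y_{jj}\le2\kappa KY_{jj}$. Therefore
$$\langle z_j,w_j\rangle^2\ge\frac{Y_{jj}}{8\kappa K}\ge\frac{\lambda}{16\kappa K}.$$
This proves (3). The theorem follows from Lemma 10, since $p/\lambda=\Omega(\sqrt{dk/\varepsilon})=\Omega(m_{\rm psd})$. ■

For indefinite inputs, we can push the background below zero, so that it contributes no positive eigenvalues.

**Theorem 12** *Under (4), finding a weak $(\varepsilon,\eta)$-approximation to a symmetric matrix in one pass requires $\Omega(nm_{\rm sym}\log n)$ bits.*

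**Proof:** If $\eta\sqrt n\ge1/(1024K)$, then $m_{\rm sym}=O(m_{\rm psd})$ and Theorem 11 applies. Otherwise $d=n$. For a large constant $C_2$, take
$$p=q,\qquad\mu=\lceil C_2\sqrt{\varepsilon n/k}\rceil,\qquad\lambda=\lceil128(8\kappa K^2+2K\eta\mu\sqrt n)\rceil.$$
Then $\mu\ge\max\{\lambda,4K\}$, and $k\mu\le q$ by (4). Let $B=(\mu-\lambda)FF^\top-2KI$, and consider a good outcome. With $H=F+W/\mu$, the input is
$$A'\equiv A+B=\mu HH^\top+E',\qquad E'=(1/\lambda-1/\mu)WW^\top+E-2KI.$$
By (i), $-2KI\preceq E'\preceq0$, so the optimal error for $A'$ satisfies $\tau\le2K\sqrt n$. Since $F^\top H=I$, Lemma 7(b) gives
$$\|F^\top YF-\mu I\|_F^2\le40K^2\varepsilon n\le k\mu^2/(16K).\tag{5}$$
In particular, $\operatorname{tr}F^\top YF\le2k\mu$.

As $H^\top H\succeq I$, the top $k$ eigenvalues of $A'$ are at least $\mu/2$, and the others are nonpositive. Hence $A'_+\preceq(2/\mu)(A')^2$. The matrix $N=D-WF^\top/\mu$ has $\|N\|_2\le2$ and $NH=0$, so $NA'=NE'$. The bound on the overshoot now yields
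$$\|NYN^\top\|_2\le4\big(8\kappa K^2/\mu+2K\eta\sqrt n\big)\le\lambda/(32\mu).$$
By (2), $\|NYF\|_F^2\le k\lambda/16$. Finally,
$$DYF-W=NYF+W(F^\top YF-\mu I)/\mu.$$
By (5) and (i), the last term also has squared norm at most $k\lambda/16$. So $\|DYF-W\|_F^2\le k\lambda/4$, and Lemma 10 gives $s=\Omega((n^2/\lambda)\log n)$. Since $\lambda=O(1+\eta n\sqrt{\varepsilon/k})$, the theorem follows. ■

**Theorem 13** *Let $t\ge k$ and $k\le cn$. For PSD $A$, finding in one pass a matrix $Y$ of rank at most $k$ that satisfies (1) requires $\Omega(n^2\log n)$ bits.*

**Proof:** Take $B=0$, $p=q$, and $\lambda=40K^2$. In a good outcome, all eigenvalues of $A$ after the $k$th are at most $K$, so $\|A_{t+k}-A_t\|_F^2\le kK^2$. Lemma 7(a) gives $\|S-Y\|_F^2\le10kK^2=k\lambda/4$. Since $DSF=W$, Lemma 10 applies. ■

## 5 Sketching the Positive Part

Say that a symmetric matrix $\tilde A$ is *$\beta$-close* to $A$ if $\|\tilde A_+-A_+\|_2\le\beta$ and $\|\tilde A_--A_-\|_2\le\beta$. In this section we find such a matrix from a sketch. The first lemma is known [5, 6], and we include a short proof.

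**Lemma 14** *Let $M$ be symmetric, let $R$ be a sign matrix with $r\ge8C_0k$ columns, and let $P$ project onto the columnspace of $MR$. With probability $0.999$, $\|\bar PM\|_2^2\le8C_0\|M-M_k\|_F^2/r$.*

**Proof:** Let $\nu$ be the claimed bound, and let $M'=((M^2+\nu I)^{1/2})^\dagger M$. Then $\|M'\|_2\le1$ and $\|M'\|_F^2\le k+r/(8C_0)\le r/(4C_0)$. Fact 6(b) for $M'$ gives $MRR^\top M/r\succeq M^2-(M^2+\nu I)/2$. So $R^\top Mx=0$ implies $\|Mx\|^2\le\nu\|x\|^2$. ■

**Lemma 15** *If $P$ is a projection with $\|\bar PA\|_2\le\beta$, then $PAP$ is $3\beta$-close to $A$.*

**Proof:** The matrices $\bar P|A|$ and $\bar PA_\pm$ also have norm at most $\beta$. Each of $(PAP)^2$ and $(P|A|P)^2$ therefore equals $PA^2P$ minus a PSD matrix of norm at most $\beta^2$. By operator monotonicity of the square root, $\||PAP|-P|A|P\|_2\le\beta$. So $\|(PAP)_\pm-PA_\pm P\|_2\le\beta/2$, while $\|PA_\pm P-A_\pm\|_2\le2\beta$. ■

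In one pass we obtain only an estimate of $PAP$. To control the effect of its error, we use a form of the classical divided-difference expansion of a matrix function.

**Lemma 16** *For symmetric $T$ and $\beta>0$, there is a self-adjoint linear map $\mathcal L$ on matrices, which does not increase the Frobenius norm, such that for all symmetric $E$,*
$$\big\||T+E|-|T|-\mathcal L(E)\big\|_2\le\beta+\|E\|_2^2/\beta.$$

**Proof:** We have $|x|=\frac2\pi\int_0^\infty g_t(x)\,dt$, where
$$g_t(x)=\frac{x^2}{x^2+t^2}=1-t\operatorname{Im}\frac1{x-it}.$$
Since $0\le g_t\le1$, the range $t\le\beta$ contributes norm at most $\beta$ to $|T+E|-|T|$. For $t>\beta$, let $G=(T-itI)^{-1}$ and $\tilde G=(T+E-itI)^{-1}$. Then
$$g_t(T+E)-g_t(T)=t\operatorname{Im}(GEG)-t\operatorname{Im}(GE\tilde GEG).$$
The last term has norm at most $\|E\|_2^2/t^2$, which integrates to $\|E\|_2^2/\beta$.

Let $\mathcal L(E)=\frac2\pi\int_\beta^\infty t\operatorname{Im}(GEG)\,dt$. In the eigenbasis of $T$, this map multiplies each entry by a divided difference of $f=\frac2\pi\int_\beta^\infty g_t\,dt$. These multipliers are real, and at most $1$ in magnitude, because $|f'(x)|\le\frac2\pi\int_0^\infty|g_t'(x)|\,dt\le1$. ■

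**Lemma 17** *Let $r\ge8C_0k$ and $\beta=\sqrt{8C_0/r}\,\|A-A_k\|_F$. From $O(r)$ independent sign vectors and their products with $A$, one can compute $Z$, with at most $r$ orthonormal columns, and $\tilde A=Z\tilde TZ^\top$. With probability $0.99$, $\|(I-ZZ^\top)A\|_2\le\beta$ and $\tilde A$ is $O(\beta)$-close to $A$.*

**Proof:** Take independent sign matrices $R,R_1,R_2$, with $r$, $r_1=\lceil4C_0r\rceil$ and $r$ columns. Let $Z$ be an orthonormal basis for the columnspace of $AR$, and put $P=ZZ^\top$ and $T=Z^\top AZ$. Lemma 14 gives $\|\bar PA\|_2\le\beta$.

Our first estimate of $T$ is $T_1=(R_1^\top Z)^\dagger R_1^\top AZ$. By Fact 6(b), all singular values of $R_1^\top Z$ are at least $\sqrt{r_1/2}$, and $\|R_1^\top\bar PAZ\|_2^2\le3r_1\beta^2/2$. So $T_1-T=(R_1^\top Z)^\dagger R_1^\top\bar PAZ$ has norm at most $2\beta$. It follows that $N\equiv AZ-ZT_1$ has $\|N\|_2\le3\beta$.

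Now let $\tilde T$ be the symmetric part of $T_1+Z^\top R_2R_2^\top N/r$, which can be computed using $AR_2$. Then $E\equiv\tilde T-T$ is the symmetric part of $Z^\top(R_2R_2^\top/r-I)N$. If $\beta=0$ then $\tilde A=A$, so assume $\beta>0$.

Condition on $R$ and $R_1$, which fixes the map $\mathcal L$ of Lemma 16. For fixed $X$ with $\|X\|_F\le1$, Fact 6(c) gives $|\langle X,E\rangle|\le3C_0\beta$, except with probability $e^{-20r}$. Apply this to $X=xy^\top$ and to $X=\mathcal L(xy^\top)$, for all $x,y$ in a $1/4$-net of the unit sphere of size at most $9^r$. By a union bound, $\|E\|_2$ and $\|\mathcal L(E)\|_2$ are both at most $6C_0\beta$ with probability $0.999$.

Lemma 16 now gives $\||\tilde T|-|T|\|_2=O(\beta)$. Since $T_\pm=(|T|\pm T)/2$, the matrix $\tilde A$ is $O(\beta)$-close to $PAP$. Lemma 15 completes the proof. ■

## 6 Matching Algorithms

Call a PSD matrix $\hat A$ a *$(\delta,\gamma)$-minorant* of $A$, for $0\le\delta\le\gamma$, if
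$$-\delta I\preceq A_+-\hat A\preceq\gamma I\qquad\text{and}\qquad\|A_-^{1/2}\hat AA_-^{1/2}\|_2\le\gamma^2.$$
We show that a minorant can be used to repair any rank-$k$ PSD approximation, and then show how to find one.

**Lemma 18** *Let $\hat A$ be a $(\delta,\gamma)$-minorant. Let $Y_0$ be PSD of rank at most $k$, and let $Q$ project onto its columnspace. Then $Y=\hat AQ(Q\hat AQ)^\dagger Q\hat A$ is PSD of rank at most $k$, with*
$$Y\preceq A_++\delta I\qquad\text{and}\qquad\|A-Y\|_F^2\le\|A-Y_0\|_F^2+5k\gamma^2.$$

**Proof:** We have $Y=\hat A^{1/2}P\hat A^{1/2}$, where $P$ projects onto the columnspace of $\hat A^{1/2}Q$. So $0\preceq Y\preceq\hat A\preceq A_++\delta I$ and $YQ=\hat AQ$. For $M=A_+-Y$, it follows that
$$\|M\|_F^2\le2\|MQ\|_F^2+\|\bar QM\bar Q\|_F^2\le2k\gamma^2+\|\bar QM\bar Q\|_F^2.$$
The matrix $\bar QM\bar Q$ is $\bar QA_+\bar Q$ minus a PSD matrix of rank at most $k$. So its positive eigenvalues are dominated by those of $\bar QA_+\bar Q$. It has at most $k$ negative eigenvalues, each at least $-\delta$. Hence
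$$\|M\|_F^2\le\|\bar QA_+\bar Q\|_F^2+3k\gamma^2\le\|A_+-Y_0\|_F^2+3k\gamma^2.$$
For every symmetric $X$,
$$\|A-X\|_F^2=\|A_+-X\|_F^2+\|A_-\|_F^2+2\operatorname{tr}A_-X.$$
The lemma follows, since $\operatorname{tr}A_-Y_0\ge0$ and $\operatorname{tr}A_-Y\le k\|A_-^{1/2}\hat AA_-^{1/2}\|_2\le k\gamma^2$. ■

**Lemma 19** *If $\tilde A$ is $\beta$-close to $A$, $\theta>0$, and $\theta\ge2\beta$, then $\hat A=(\tilde A-\theta I)_+$ is a $(2\beta^2/\theta,\,2\theta)$-minorant.*

**Proof:** Since $0\preceq\tilde A_+-\hat A\preceq\theta I$, we have $A_+-\hat A\preceq2\theta I$.

For the lower bound, write $x=x_1+x_2$, where $x_1$ is the projection of $x$ onto the columnspace of $\hat A$. With $\Delta=A_+-\tilde A_+$,
$$\begin{aligned}x^\top(A_+-\hat A)x&=\theta\|x_1\|^2+x_1^\top\Delta x_1+2x_1^\top\Delta x_2+x_2^\top A_+x_2\\&\ge\tfrac\theta2\|x_1\|^2-2\beta\|x_1\|\|x_2\|\ \ge\ -\tfrac{2\beta^2}\theta\|x_2\|^2.\end{aligned}$$

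Finally, let $\Pi$ and $\tilde\Pi$ project onto the columnspaces of $A_-$ and $\tilde A_+$. The matrix $A_-^{1/2}\tilde A_+A_-^{1/2}$ has the same nonzero eigenvalues as
$$(\tilde\Pi A_-)(\Pi\tilde A_+)=\tilde\Pi(A_--\tilde A_-)\,\Pi(\tilde A_+-A_+).$$
Its norm is therefore at most $\beta^2$. Since $\hat A\preceq\tilde A_+$, the last condition holds as well. ■

For $Y_0$ we use the one-pass method of [5], implemented so that its bits can be counted.

**Lemma 20** *For $\varepsilon\le1$, one pass with $O((nk/\varepsilon+k^2/\varepsilon^4)\log n)$ bits finds, with probability $0.9$, a number $\hat\tau\in[\tau/2,\tau]$ and a PSD matrix $Y_0$ of rank at most $k$ with $\|A-Y_0\|_F^2\le(1+\varepsilon/2)\tau^2$.*

**Proof:** Use Lemma 17 with $r=\lceil8C_0k/\varepsilon\rceil$, and let $P=ZZ^\top$ and $T=Z^\top AZ$. Then $\|\bar PA\|_2^2\le(\varepsilon/k)\|A-A_k\|_F^2$. Under this condition, Lemma 8 of [5] states that $\|A-PA_{k,+}P\|_F^2\le(1+O(\varepsilon))\tau^2$. Also, $A_k-\tilde A$ has rank at most $k+r$, and so
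$$\|A-\tilde A\|_F^2\le(k+r)\|A-\tilde A\|_2^2+\|A-A_k\|_F^2=O(\tau^2).$$

As in [1], maintain $\langle\Sigma_i,A\rangle$ for $w=O(r^2/\varepsilon^2)$ independent matrices $\Sigma_i$, each with four-wise independent $\pm1$ entries. Each counter, with its seed, takes $O(\log n)$ bits. The matrix
$$Z^\top\Big(\tilde A+\frac1w\sum_i\langle\Sigma_i,A-\tilde A\rangle\Sigma_i\Big)Z$$
has mean $T$, and its entries have variance at most $2\|A-\tilde A\|_F^2/w$. So its symmetric part $\hat T$ has $\|\hat T-T\|_F\le\varepsilon\tau$ with probability $0.99$.

Let $X=\hat T_{k,+}$ and $X^*=Z^\top A_{k,+}Z$. Then $\|T-X\|_F\le\|T-X^*\|_F+2\varepsilon\tau$ and $\|T-X^*\|_F\le\tau$. By the Pythagorean theorem, $Y_0=ZXZ^\top$ has
$$\|A-Y_0\|_F^2=\|A-PAP\|_F^2+\|T-X\|_F^2\le\|A-PA_{k,+}P\|_F^2+8\varepsilon\tau^2.$$
Rescaling $\varepsilon$ by a constant gives the error bound. A constant number of further counters estimate $\|A-Y_0\|_F$ to within ten percent, with probability $0.99$. Dividing this estimate by $1.4$ gives $\hat\tau$. ■

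**Theorem 21** *Let $\varepsilon\le1$, $k/\varepsilon\le n$, and $0\le\eta\le\sqrt{\varepsilon/k}$. An $(\varepsilon,\eta)$-approximation can be found in one pass with $O((nm+k^2/\varepsilon^4)\log n)$ bits, where $m=m_{\rm sym}$ for symmetric inputs and $m=m_{\rm psd}$ for PSD inputs.*

**Proof:** If $m=n$, store $A$. Otherwise run Lemma 20, noting that $m\ge k/\varepsilon$. If $\hat\tau=0$, return $Y_0$. In the remaining case, by Lemma 18, it suffices to find a $(\delta,\gamma)$-minorant with $\delta\le\eta\tau$ and $10k\gamma^2\le\varepsilon\tau^2$. Let $r=\lceil C_3m\rceil$ for a large constant $C_3$.

Suppose $m=\sqrt{k/\varepsilon}/\eta$. Lemma 17 gives a matrix that is $\beta$-close to $A$, with $\beta^2=O(\tau^2/r)$. Apply Lemma 19 with $\theta=\hat\tau\sqrt{\varepsilon/k}/7$. For large $C_3$ we have $\theta\ge2\beta$ and $2\beta^2/\theta\le\eta\tau$. Also $10k(2\theta)^2\le\varepsilon\tau^2$.

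Suppose instead that $A$ is PSD and $m=\sqrt{nk/\varepsilon}$. For a sign matrix $R$ with $r$ columns, take
$$\hat A=AR(R^\top AR)^\dagger R^\top A=A^{1/2}PA^{1/2},$$
where $P$ projects onto the columnspace of $A^{1/2}R$ [9]. Lemma 14 for $A^{1/2}$ shows that $\hat A$ is a $(0,\gamma)$-minorant, with
$$\gamma=8C_0\operatorname{tr}(A-A_k)/r\le8C_0\sqrt n\,\tau/r.$$
This is small enough for large $C_3$.

In both cases we store $O(m)$ sign vectors and their integer products with $A$, in the same pass as Lemma 20. ■

## 7 Column Selection

The lower bound here uses block matrices of the kind used in [18, 19], with either sign allowed on the diagonal term.

**Theorem 22** *Let $\varepsilon\le1$, $k/\varepsilon\le n$, and $0\le\eta\le\sqrt{\varepsilon/k}$. For an $(\varepsilon,\eta)$-approximation $CUC^\top$, with $C$ made of columns of $A$, the worst-case number of columns needed is $\Theta(m_{\rm sym})$ for symmetric inputs and $\Theta(m_{\rm psd})$ for PSD inputs.*

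**Proof:** For the upper bound we use Lemma 12 of [5]: for symmetric $M$ and $r\ge2k$, the projection $P$ onto some $O(r)$ columns of $M$ has $\|\bar PM\|_2^2\le\|M-M_k\|_F^2/r$. Follow the proof of Theorem 21, with $Y_0=A_{k,+}$ and $\hat\tau=\tau$. In its first case, take $M=A$ and $\tilde A=PAP$, and use Lemma 15. In its second case, take $M=A^{1/2}$, and let $R$ be the selection matrix. Each time, the columnspace of $Y$ lies in the span of the selected columns of $A$. If $m=n$, select all the columns.

For the lower bound, let $\sigma=1$ and $d=\min\{n,\eta^{-2}\}$ in the PSD case, and let $\sigma=-1$ and $d=n$ in the symmetric case. Put $b=\lfloor d/k\rfloor$ and $\lambda=13\sqrt{\varepsilon d/k}$. Let $v_1,\dots,v_k$ be the normalized indicators of $k$ disjoint blocks of size $b$. Take $A=\lambda\sum_jv_jv_j^\top+\sigma I_{kb}$, padded with zeros.

Suppose $Y$ is an $(\varepsilon,\eta)$-approximation that uses $a$ columns, with $a_j$ of them in block $j$. If $a>kb/8$, then $a=\Omega(d)=\Omega(m)$ and we are done. Otherwise at most $k/4$ blocks have $a_j>b/2$. Since $10\varepsilon d\le k\lambda^2/16$, Lemma 7(b) shows that at most $k/4$ blocks have $v_j^\top Yv_j<\lambda/2$.

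Consider one of the remaining blocks. Let $u$ be the indicator of its selected indices, minus $a_j/b$ times the indicator of the block. Then $Au=\sigma u$ and $\|u\|^2\le a_j$. For $x$ supported on the selected indices,
$$v_j^\top Ax=(\lambda+\sigma)\,v_j^\top x,\qquad u^\top Ax=\sigma(1-a_j/b)\sqrt b\;v_j^\top x.$$
As $Y$ is a sum of matrices $(Ax)(Ax)^\top$ with such $x$, and $\tau\le\sqrt d$,
$$\frac\lambda2\le v_j^\top Yv_j\le\frac{5\lambda^2}b\,u^\top Yu\le\frac{5\lambda^2}b\,a_j\big(\max\{\sigma,0\}+\eta\sqrt d\big).$$
Summing over at least $k/2$ blocks gives
$$a\big(\max\{\sigma,0\}+\eta\sqrt d\big)\ge\frac{kb}{20\lambda}=\Omega(\sqrt{dk/\varepsilon}).$$
For $\sigma=1$ we have $\eta\sqrt d\le1$, so $a=\Omega(m_{\rm psd})$. For $\sigma=-1$ we get $a\eta=\Omega(\sqrt{k/\varepsilon})$, so $a=\Omega(m_{\rm sym})$. ■

## 8 Concluding Remarks

For PSD inputs, a second pass removes the cost of one-sidedness. The columnspace of $Y_0$ in Lemma 20 lies in that of a sketch $AR$, so computing $A(AR)$ in a second pass determines $AQ$. Lemma 18 with $\hat A=A$ then gives an $(\varepsilon,0)$-approximation with $O((nk/\varepsilon+k^2/\varepsilon^4)\log n)$ bits.

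Our hard streams use deletions, so the lower bounds do not cover streams that only add PSD terms. We have also not optimized running times, or the additive term $k^2/\varepsilon^4$, which matters only when $n<k/\varepsilon^3$.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[3] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. In *STOC*, 2016. arXiv:1504.06729.

[4] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[5] K. L. Clarkson and D. P. Woodruff. Low-rank PSD approximation in input-sparsity time. In *SODA*, 2017.

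[6] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*, 2015.

[7] E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 37, 1988.

[8] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[9] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *JMLR*, 17, 2016.

[10] P. Indyk, S. Narayanan, and D. P. Woodruff. Frequency estimation with one-sided error. In *SODA*, 2022. arXiv:2111.03953.

[11] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11(3), 1983.

[12] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016.

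[13] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[14] D. Persson and D. Kressner. Randomized low-rank approximation of monotone matrix functions. *SIAM J. Matrix Anal. Appl.*, 44(2), 2023.

[15] E. Price and D. P. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. In *FOCS*, 2011.

[16] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. In *NIPS*, 2017. arXiv:1706.05736.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

[18] S. Wang, L. Luo, and Z. Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. *JMLR*, 17, 2016.

[19] S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 14, 2013.
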